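\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\wh{\widehat}
\def\HT{\mathrm{HT}}
\def\AT{\mathrm{AT}}
\def\RS{\mathrm{RS}}
\def\re{\mathrm{re}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On the Replica Symmetric Phase and the Glass Transition of Bolthausen's Variant of the Sherrington-Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bolthausen's variant of the Sherrington-Kirkpatrick model, in which Ising spins of mean $m\in(-1,1)$ are centered and a quartic term makes the annealed free energy vanish. Brennecke and Schertzer showed that for $|m|>m_*\approx 0.86$, the de Almeida-Thouless type condition $\beta^2(1-m^2)^2\leq 1$ does not force the quenched free energy to vanish. We determine the entire replica symmetric phase, for every $m$. The free energy vanishes exactly on an interval $[0,\beta_c]$, and the above condition describes this interval if and only if $m^2\leq 1/3$. For $m\neq0$, replica symmetry is broken exactly on a bounded interval $(\beta_c,\beta_{\re})$ with explicit endpoints, so it is restored at low temperature. For fixed $m$ and $\beta>\beta_c$ sufficiently close to $\beta_c$, we prove full replica symmetry breaking if $m^2\leq(\sqrt2-1)/3$ and one-step breaking otherwise. As $\beta\downarrow\beta_c$, the free energy vanishes with exponent $3$, $5/2$ or $2$, according to whether $m^2$ is below, at or above $1/3$, and we compute the prefactors.
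\end{abstract}

\section{Introduction and Main Results}
Fix $m\in(-1,1)$ and let $E_m$ denote the average over i.i.d.\ spins $\sigma_1,\dots,\sigma_N\in\{-1,1\}$ of mean $m$. With $\wh\sigma_i:=\sigma_i-m$ and independent centered Gaussian couplings $g_{ij}$ of variance $1/N$, we study for $\beta\geq0$ the partition function
\begin{equation}\label{eq:model}
Z_{N,\beta,m}:=E_m\exp\bigg(\frac{\beta}{\sqrt2}\sum_{i,j=1}^Ng_{ij}\wh\sigma_i\wh\sigma_j-\frac{\beta^2}{4N}\Big(\sum_{i=1}^N\wh\sigma_i^2\Big)^2\bigg)
\end{equation}
and the free energy $F(\beta):=\lim_{N\to\infty}N^{-1}\bE\log Z_{N,\beta,m}$. Since $\bE Z_{N,\beta,m}=1$, we have $F\leq 0$. Throughout, $v:=1-m^2$, $h:=\artanh m$, and $W$ is a standard Brownian motion.

Bolthausen \cite{Bolt} proposed \eqref{eq:model} to test whether second moment arguments can reach the de Almeida-Thouless (AT) line \cite{AT} of the Sherrington-Kirkpatrick (SK) model. His discussion leads to a comparison of the sets
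\[\HT_m:=\{\beta\geq0:F(\beta)=0\}\qquad\text{and}\qquad\AT_m:=\{\beta\geq0:\beta^2v^2\leq1\}.\]
Brennecke and Schertzer \cite{BS} proved that $\AT_m\not\subset\HT_m$ if $|m|>m_*$, where $m_*\approx0.86$ is the mean at which a spin has entropy $1/4$. Since then, Lopatto \cite{Lop1} has confirmed the AT line for the SK model itself, and Mourrat and Schertzer \cite{MS} have disproved its analogue for general mixed $p$-spin models.

The set $\HT_m$ is also related to statistical inference, because \eqref{eq:model} is the likelihood ratio of a spiked Wigner model with a two-point prior. The estimation and detection thresholds of such models were found in \cite{BDM,LM,EKJ}. Chen, Handschy and Lerman \cite{CHL} characterized the high temperature regime in the setting of spiked tensors, and it is noted in \cite{BS}, following a remark of W.-K.\ Chen, that their method can be adapted to \eqref{eq:model}. The value $|m|=1/\sqrt3$ appears in \cite{BDM,CLM,LM} as the asymmetry beyond which the estimation threshold lies below the spectral one. One direction of this statement comes from a Taylor expansion at zero overlap, while the other needs a global inequality.

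These works do not decide where \eqref{eq:model} is replica symmetric. Indeed, a negative free energy may still be given by a replica symmetric formula with positive overlap, and we will see that this happens for every $m\neq0$. To make the question precise, set
\[\phi(t,y):=\log E_me^{y\wh\sigma_1-t\wh\sigma_1^2/2}=\log\frac{\cosh(h+mt+y)}{\cosh h}-my-\frac{1+m^2}2t.\]
For a probability measure $\mu$ supported in some $[0,L]$, put $\zeta(t):=\mu([0,t])$ and let $\Phi=\Phi_\mu$ solve
\begin{equation}\label{eq:pde}
\partial_t\Phi+\tfrac12\big(\Phi_{yy}+\zeta\Phi_y^2\big)=0,\qquad\Phi(t,\cdot)=\phi(t,\cdot)\ \text{ for }t\geq L.
\end{equation}
The choice of $L$ is irrelevant, since $\phi$ solves this equation with $\zeta=1$. The Parisi formula with self-overlap correction, see \cite[Theorem 1.1]{Ch1} and \cite[(1.3), (1.7)]{Ch2}, states\footnote{Apply it to the spins $\wh\sigma_i/2$ with covariance function $\xi(a)=8\beta^2a^2$. The functional is written there in terms of Ruelle cascades. It agrees with ours for finitely supported $\mu$ by the Cole-Hopf transformation, and in general by continuity.} that for $\beta>0$ the limit $F(\beta)$ exists and
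\begin{equation}\label{eq:parisi}
F(\beta)=\inf_\mu\cP_\beta(\mu),\qquad\cP_\beta(\mu):=\Phi_\mu(0,0)+\frac1{4\beta^2}\int t^2\,\mu(dt).
\end{equation}
Here $\mu$ ranges over the compactly supported probability measures on $[0,\infty)$, and $t$ stands for $\beta^2$ times the overlap of the centered spins. As we check below, there is a unique minimizer $\mu_\beta$. With $\mu_0:=\delta_0$, the replica symmetric phase is
\[\RS_m:=\{\beta\geq0:\mu_\beta\text{ is a Dirac measure}\}.\]

Our first result identifies this set in terms of the Gaussian integrals
\begin{gather*}
\psi(t):=\bE\,(\phi e^\phi)(t,W_t),\\
R(t):=\bE\big(\tanh(h+mt+W_t)-m\big)^2,\qquad A(t):=\bE\sech^4(h+mt+W_t).
\end{gather*}

\begin{theorem}\label{thm:1}
Let $m\in(-1,1)$ and define $\beta_c>0$ by $\beta_c^{-2}:=\sup_{t>0}4\psi(t)/t^2$.
\begin{enumerate}
\item[(a)] We have $\HT_m=[0,\beta_c]$. If $m^2\leq1/3$, then $\HT_m=\AT_m$. If $m^2>1/3$, then $\HT_m\subsetneq\AT_m$, and the supremum is attained at a unique point $t_c>0$.
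\item[(b)] If $m\neq0$, the equation $R(t)=tA(t)$ has a unique solution $t_{\re}>0$. The number $\beta_{\re}:=A(t_{\re})^{-1/2}$ is larger than $1/v$, and
\[\RS_m=[0,\beta_c]\cup[\beta_{\re},\infty).\]
For $m=0$, we have $\RS_0=[0,1]$.
\end{enumerate}
In particular, replica symmetry is broken at every $\beta\in\AT_m\setminus\HT_m$.
\end{theorem}

Part (a) replaces the constant $m_*$ of \cite{BS} by the optimal one. The formula for $\beta_c$ and the value $1/\sqrt3$ are those of the works cited above, and we give a direct proof that includes the global inequality. Our main contributions are part (b) and the next theorem, which describes the transition at $\beta_c$ for every $m$. Its three regimes resemble the scenario predicted for Potts glasses by Gross, Kanter and Sompolinsky \cite{GKS}. For $m=0$, which is the SK model without field, full replica symmetry breaking was proved near $\beta_c$ by Zhou \cite{Zh2} and for all $\beta>1$ by Lopatto \cite{Lop2}.

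\begin{theorem}\label{thm:2}
Fix $m\in(-1,1)$. There is $\delta=\delta(m)>0$ such that the following holds for $\beta_c<\beta<\beta_c+\delta$.
\begin{enumerate}
\item[(a)] If $m^2\leq(\sqrt2-1)/3$, then $\supp\mu_\beta$ is an interval of positive length, and $\mu_\beta$ has a positive continuous density in its interior.
\item[(b)] If $m^2>(\sqrt2-1)/3$, then $\supp\mu_\beta$ consists of exactly two points. As $\beta\downarrow\beta_c$, their distance tends to $0$ if $m^2\leq1/3$ and to $t_c$ if $m^2>1/3$.
\end{enumerate}
Moreover, $\Delta(t):=\bE\,(\phi^2e^\phi)(t,W_t)-\psi(t)^2-2\psi(t)$ is positive for $t>0$, and as $\tau:=1-\beta_c^2/\beta^2\downarrow0$,
\begin{equation}\label{eq:exp}
-F(\beta)\sim\begin{cases}
\dfrac{1-m^2}{48(1-3m^2)}\,\tau^3&:m^2<1/3,\\[3mm]
\dfrac{\sqrt{30}}{250}\,\tau^{5/2}&:m^2=1/3,\\[3mm]
\dfrac{\psi(t_c)^2}{2\Delta(t_c)}\,\tau^2&:m^2>1/3.
\end{cases}
\end{equation}
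\end{theorem}

For the remaining $\beta\in(\beta_c,\beta_{\re})$, we show that $\mu_\beta$ is not a Dirac measure, but we do not determine its support.

\section{Proof of Theorem \ref{thm:1}}
We reduce the theorem to sign properties of one-dimensional integrals. The reduction in Step 1 adapts arguments of Auffinger and Chen \cite{AC1,AC2} and of Jagannath and Tobasco \cite{JT2}. Steps 4 and 5 follow the plan of \cite{Lop1}, which is to bound the field and then use a monotone symmetrized density, but they require different estimates. Flipping all spins changes the sign of $m$, so we take $m\geq0$ from now on. We also take $\beta>0$.

Two elementary facts will be used repeatedly. Let $j$ be continuous on $(0,\infty)$ with $|j(y)|\leq Ce^{Cy}$, negative on $(0,y_0)$ and positive on $(y_0,\infty)$.
\begin{enumerate}
\item[(S1)] The function $t\mapsto\int_0^\infty e^{-y^2/2t}j(y)\,dy$ becomes strictly increasing after multiplication by $e^{y_0^2/2t}$. In particular, it has at most one zero $t>0$.
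\item[(S2)] If $\int_0^\infty j=0$ and $\kappa$ is bounded and non-increasing, then $\int_0^\infty j\kappa=\int_0^\infty j\,(\kappa-\kappa(y_0))\leq0$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:1}]
\emph{Step 1: The minimizer.} Let $r(t):=\int_t^\infty(1-\zeta(s))\,ds$, and let $\Psi$ solve the equation in \eqref{eq:pde} with the usual terminal condition $\Psi(L,\cdot)=\log\cosh$. Up to a function of $t$ alone,
\[\Phi(t,y)=\Psi\big(t,y+h+mt+mr(t)\big)-my.\]
The regularity theory in \cite[Propositions 1 and 2]{AC1} and \cite[Theorem 4]{JT1} therefore gives the following. On $[0,L]\times\bR$, all $\partial_y^n\Phi$ with $n\geq1$ are bounded and continuous, $|\Phi_y|\leq2$ and $\Phi_{yy}>0$. Moreover, $\Phi$ and these derivatives depend continuously on $\mu$ in the uniform norm. By compactness, the bounds are uniform over all $\mu$ supported in $[0,L]$.

Let $dY_t=\zeta(t)\Phi_y(t,Y_t)\,dt+dW_t$ with $Y_0=0$, and set $K_n(t):=\partial_y^n\Phi(t,Y_t)$. By It\^o's formula, for $1\leq n\leq4$,
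\begin{equation}\label{eq:ito}
dK_n=-\zeta\, b_n(K)\,dt+K_{n+1}\,dW,\qquad b(K):=\big(0,\,K_2^2,\,3K_2K_3,\,4K_2K_4+3K_3^2\big).
\end{equation}
Define $G(t)=G_\mu(t):=\bE K_1(t)^2-t/\beta^2$ and $\bar G(t):=\int_0^tG$. Then
\begin{equation}\label{eq:G}
G'=\bE K_2^2-\beta^{-2},\qquad G''=\bE K_3^2-2\zeta\,\bE K_2^3,
\end{equation}
where $G'$ is Lipschitz and $G''$ denotes its right derivative.

Consider two measures $\nu_0,\nu_1$ with distribution functions $\zeta_0,\zeta_1$ and solutions $\Phi^0,\Phi^1$. The difference $D=\Phi^1-\Phi^0$ satisfies
\begin{equation}\label{eq:diff}
\partial_tD+\tfrac12D_{yy}+\tfrac12\zeta_1(\Phi^0_y+\Phi^1_y)D_y=-\tfrac12(\zeta_1-\zeta_0)(\Phi^0_y)^2.
\end{equation}
Applying this equation and the Feynman-Kac formula to nearby points of the segment $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$, we obtain
\begin{equation}\label{eq:var}
\frac d{d\theta}\cP_\beta(\nu_\theta)=\frac12\int_0^\infty(\zeta_1-\zeta_0)G_{\nu_\theta}\,dt=\frac12\int\bar G_{\nu_\theta}\,d(\nu_0-\nu_1).
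\end{equation}
Since $G\leq0$ on $[4\beta^2,\infty)$, moving all mass in this half-line to its endpoint does not increase $\cP_\beta$. Hence there is a minimizer supported in $[0,4\beta^2]$.

For a bounded progressively measurable process $u$, It\^o's formula also gives
\begin{equation}\label{eq:control}
\Phi_\mu(0,0)\geq\bE\Big[\phi\Big(L,W_L+\int_0^L\zeta u\,dt\Big)-\frac12\int_0^L\zeta u^2\,dt\Big],
\end{equation}
with equality for $u=K_1$. Use the process $K_1$ of $\nu_{1/2}$ as a control for $\nu_0$ and $\nu_1$. As $\phi(L,\cdot)$ is strictly convex, we get $2\cP_\beta(\nu_{1/2})<\cP_\beta(\nu_0)+\cP_\beta(\nu_1)$ unless $\int_0^L(\zeta_1-\zeta_0)K_1\,dt=0$ almost surely. By \eqref{eq:ito}, this random variable has variance $\int_0^L\big(\int_t^L(\zeta_1-\zeta_0)\big)^2\,\bE K_2(t)^2\,dt$, which is positive if $\nu_0\neq\nu_1$. So $\cP_\beta$ is strictly convex. Its minimizer $\mu_\beta$ is unique and, by compactness, weakly continuous in $\beta$. By \eqref{eq:var} and convexity,
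\begin{equation}\label{eq:crit}
\mu=\mu_\beta\quad\Longleftrightarrow\quad\text{every point of }\supp\mu\text{ maximizes }\bar G_\mu\text{ on }[0,\infty).
\end{equation}
In particular, for $\mu=\mu_\beta$,
\begin{equation}\label{eq:nec}
G(t)=0,\qquad G'(t)\leq0,\qquad\int_t^{t'}G=0\qquad\text{for all }t,t'\in\supp\mu.
\end{equation}
This includes the case $t=0$, because $G(0)\geq0$.

\medskip\noindent\emph{Step 2: Proof of (a).} We mark the processes that belong to $\mu=\delta_0$ by a superscript $0$. In this case $\Phi=\phi$, and $X_t=h+mt+Y^0_t$ solves $dX=\tanh X\,dt+dW$. By Girsanov's theorem, this diffusion has the semigroup
\begin{equation}\label{eq:Q}
Q_t\chi(x)=e^{-t/2}\sech(x)\,\bE\,(\chi\cosh)(x+W_t),
\end{equation}
and $\psi(t)=\bE\phi(t,Y_t^0)$. Thus $\psi(t)=\frac12\int_0^t\gamma$, where $\gamma(t):=\bE K_1^0(t)^2$, and $\bar G_{\delta_0}(t)=2\psi(t)-t^2/(2\beta^2)$. Since $\cP_\beta(\delta_0)=0$, we have $F(\beta)=0$ exactly when $\mu_\beta=\delta_0$. Now \eqref{eq:crit} gives $\HT_m=[0,\beta_c]$.

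Next, $\gamma(0)=0$, $\gamma'(0)=v^2$, and \eqref{eq:G} gives
\[\gamma''(t)=Q_tf(h),\qquad f:=4\sech^4-6\sech^6.\]
Put $k(y):=(f\cosh)(h+y)+(f\cosh)(h-y)$ and $\bar k(y):=\int_0^yk$. Then $\bar k(\infty)=\int_\bR f\cosh=-\pi/4$. By \eqref{eq:Q} and an integration by parts, $\gamma''(t)$ has the sign of $\int_0^\infty e^{-y^2/2t}y\bar k(y)\,dy$.

Write $a=\cosh^2h=1/v$ and $x=\sinh^2y$. The two numbers $\cosh(h\pm y)$ have product $P=a+x$ and sum $S=2\sqrt{a(1+x)}$. Therefore
\begin{align*}
\frac{P^5}{2S}\,k(y)&=2P^2S^2-6P^3-3S^4+15S^2P-15P^2\\
&=(8a-6)x^3-(32a^2-50a+15)x^2+2a(a-1)(4a-15)x+a^2(2a-3).
\end{align*}
Let $G_c$ denote $G_{\delta_0}$ at $\beta=\beta_c$.

Suppose that $m^2\leq1/3$, that is, $1\leq a\leq3/2$. The last two coefficients of the cubic are non-positive and not both zero. After division by $x^2$, the cubic thus increases from $-\infty$ to $\infty$ on $(0,\infty)$. So $k$ is first negative and then positive. Since $\bar k(\infty)<0$, we get $\bar k<0$, and hence $\gamma''<0$, on $(0,\infty)$. Consequently $4\psi(t)/t^2<v^2$ for $t>0$, with limit $v^2$ as $t\downarrow0$. This proves
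\begin{equation}\label{eq:cont}
\beta_c=1/v,\qquad\bar G_c<0\text{ on }(0,\infty)\qquad\text{if }m^2\leq1/3.
\end{equation}

Suppose that $m^2>1/3$. The cubic has positive leading and constant coefficients, so it has at most two positive roots. Since $\bar k(\infty)<0$, the signs of $k$ are $+,-,+$, and those of $\bar k$ are $+,-$. By (S1), $\gamma''$ has at most one zero, so $G_c'$ has at most two. As $\gamma''(0)=v^2(6m^2-2)>0$ and $\gamma$ is bounded, the supremum defining $\beta_c^{-2}$ exceeds $v^2$ and is attained at some $t_c>0$. We have $G_c(0)=G_c(t_c)=\int_0^{t_c}G_c=0$. So $G_c$ has three zeros in $[0,t_c]$, and $G_c'$ has two in $(0,t_c)$. It follows that $G_c'<0$ on $[t_c,\infty)$. Thus no maximizer is larger than $t_c$, which implies uniqueness. This proves (a), and also that
\begin{equation}\label{eq:disc}
\bar G_c<0\text{ outside }\{0,t_c\},\qquad G_c'(0)<0,\qquad G_c'(t_c)<0\qquad\text{if }m^2>1/3.
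\end{equation}

\medskip\noindent\emph{Step 3: The stability condition at positive overlap.} For $\mu=\delta_t$ with $t>0$, we have $Y_t=W_t$, so $G(t)=R(t)-t/\beta^2$ and $G'(t)=A(t)-\beta^{-2}$. By \eqref{eq:nec},
\begin{equation}\label{eq:stable}
\mu_\beta=\delta_t\quad\Longrightarrow\quad\beta^2=t/R(t)\quad\text{and}\quad R(t)\geq tA(t).
\end{equation}
We call $t>0$ \emph{stable} if $R(t)\geq tA(t)$. Set $U:=mt+W_t$ and
\[w(y):=\frac{\tanh(h+y)-m}v=\frac{\sinh y}{\cosh y+m\sinh y}.\]
Then $R=v^2\bE w(U)^2$ and $A=v^2\bE w'(U)^2$. Gaussian integration by parts, applied to $U$ times the smooth function $w(U)^2/U$, yields
\begin{equation}\label{eq:ibp}
R(t)-tA(t)=v^2t\;\bE\bigg[\frac{m\,w(U)^2}U-\Big(w'(U)-\frac{w(U)}U\Big)^2\bigg].
\end{equation}
For $m=0$, no $t$ is stable, and so $\RS_0=[0,1]$. Let $m>0$ for the rest of the proof. We claim that
\begin{equation}\label{eq:half}
\text{the stable set is }[t_{\re},\infty),\text{ where }t_{\re}>3\text{ is the only positive zero of }R-tA.
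\end{equation}

For $y>0$, define
\[c_\pm:=\cosh y\pm m\sinh y,\qquad\eta_\pm:=\frac y{c_\pm\sinh y},\qquad d_\pm:=1-\eta_\pm,\qquad z:=my,\]
and $\ell:=2z-2\log(c_+/c_-)=2z-4\artanh(m\tanh y)$. Note that
\begin{equation}\label{eq:ell}
\ell'=2m-\frac{4m}{c_+c_-},\qquad c_+c_-=1+v\sinh^2y,\qquad\eta_+\leq\frac{2y}{\sinh2y}<1.
\end{equation}
The density of $U$ is proportional to $e^{my-y^2/2t}$, and $w'(\pm y)=c_\pm^{-2}$. Adding the contributions of $y$ and $-y$ in \eqref{eq:ibp}, we see that $R-tA$ has the sign of
\begin{equation}\label{eq:Lambda}
\int_0^\infty e^{-y^2/2t}\,\frac{e^{-z}\sinh^2y}{y^2c_-^2}\,\Lambda(y)\,dy,\qquad\Lambda:=z(e^\ell-1)-e^\ell d_+^2-d_-^2.
\end{equation}
We show that $\Lambda$ changes sign exactly once.

Clearly $\Lambda<0$ wherever $\ell\leq0$. Suppose that $y\leq5/2$ and $\ell>0$. With $\theta=\tanh y$, we have
\[0<\ell/2\leq m(y-2\theta)-\tfrac23m^3\theta^3.\]
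Thus $y>2\tanh y$, which implies $y>1.9$. It follows that $\theta>0.95$, $0<y-2\theta<0.53$ and $d_+>0.82$. Maximizing a quadratic polynomial in $m^2$, we get
\[\frac{z\ell}2\leq\frac{3y(y-2\theta)^2}{8\theta^3}<\frac13<\frac{d_+^2}2.\]
Hence $\Lambda/(1+e^\ell)\leq z\tanh(\ell/2)-d_+^2/2<0$. So $\Lambda<0$ on $(0,5/2]$.

Now let $y>5/2$ be a zero of $\Lambda$. Then $\ell>0$, that is, $c_->e^{-z}c_+$. By Jensen's inequality, $c_+=E_me^{y\sigma_1}\geq e^z$. So $c_+c_->\cosh y>4$, and $\ell'\geq m$. Since $c_++c_-=2\cosh y$ and $z\leq y$, we also have
\[\eta_-\leq\frac{y(1+e^z)}{\sinh2y},\qquad e^z\leq1+z+\frac{e^y}{y^2}z^2.\]
The three functions
\[\frac{y(1+e^y)}{\sinh2y},\qquad\frac{y(4y+1)}{\sinh2y},\qquad\frac{(4y+1)e^y}{y\sinh2y}\]
decrease on $[5/2,\infty)$, and at $5/2$ they are smaller than $0.45$, $0.38$ and $0.73$, respectively. Therefore
\[\tfrac12<d_-<1,\qquad(4y+1)\eta_+<1,\qquad(4y+1)\eta_-<1+\tfrac z2+z^2.\]
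Moreover, $d_\pm'=\eta_\pm\big(\coth y-1/y+\tanh(y\pm h)\big)\leq2\eta_\pm$, so that $d_\pm-2yd_\pm'\geq1-(4y+1)\eta_\pm$. Differentiating $\Lambda$ and using $\Lambda(y)=0$, we find
\begin{align*}
y\Lambda'(y)&=y\ell'\,(z+d_-^2)+e^\ell d_+(d_+-2yd_+')+d_-(d_--2yd_-')\\
&\geq d_-\Big(z^2+\frac z2+1-(4y+1)\eta_-\Big)>0.
\end{align*}
As $\Lambda(y)\to\infty$ for $y\to\infty$, the function $\Lambda$ has exactly one zero. Thus (S1) applies to \eqref{eq:Lambda}.

For $t\to\infty$, we have $R(t)\to(1-m)^2$, while $A(t)$ decays exponentially. To finish the proof of \eqref{eq:half}, it remains to show that $R<tA$ for $t\leq3$. Up to a positive factor, $\bE[w(U)^2/U]$ equals $\int_0^\infty j\kappa$, where
\[j(y):=\frac{e^{-z}\sinh y}{c_-^2}(e^\ell-1)=-\frac1v\frac d{dy}\Big(\frac{e^z}{c_+}-\frac{e^{-z}}{c_-}\Big),\qquad\kappa(y):=e^{-y^2/2t}\,\frac{\sinh y}y.\]
The second expression for $j$ shows that $\int_0^\infty j=0$. By \eqref{eq:ell}, $\ell$ is strictly convex, with $\ell(0)=0$, $\ell'(0)<0$ and $\ell(\infty)=\infty$. So $j$ is first negative and then positive. For $t\leq3$, the function $\kappa$ decreases, because $\coth y-1/y\leq y/3$. By (S2) and \eqref{eq:ibp}, we get $R<tA$. This proves \eqref{eq:half}.

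\medskip\noindent\emph{Step 4: A bound on the effective field.} The variable $X:=h+U$ is Gaussian with variance $t$ and mean $\alpha t$, where $\alpha:=m+h/t$. We claim that
\begin{equation}\label{eq:alpha}
\alpha^2\leq2+1/t\qquad\text{for every stable }t.
\end{equation}
The inequality holds for large $t$. If the claim fails, \eqref{eq:half} therefore provides a stable $t>3$ with $\alpha^2=2+1/t$. For this $t$, the density of $X$ is $(2\pi t)^{-1/2}e^{-t-1/2}e^{\alpha x-x^2/2t}$. Since
\[(\tanh x-m)^2\leq(1-m)^2+(1-\tanh x)^2=(1-m)^2+e^{-2x}\sech^2x,\]
stability implies
\begin{equation}\label{eq:contra}
(1-m)^2\geq\frac{e^{-t-1/2}}{\sqrt{2\pi t}}\int_\bR\Big(\frac{t\cosh(\alpha x)}{\cosh^4x}-\frac{\cosh((2-\alpha)x)}{\cosh^2x}\Big)e^{-x^2/2t}\,dx.
\end{equation}
In the first term, use $\alpha\geq1$ and $te^{-x^2/2t}\geq t-\frac12\sinh^2x$. In the second, use $(2-\alpha)^2<0.35$, which gives $\cosh((2-\alpha)x)\leq1+0.35(\cosh x-1)$. The integral is then at least
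\[\frac\pi2t-\frac\pi4-2-0.35(\pi-2)>\frac t2.\]
So the right side of \eqref{eq:contra} exceeds $\sqrt{3/(8\pi)}\,e^{-t-1/2}>e^{-t}/5$. On the other hand, $t>3$ gives $h>\sqrt{2t^2+t}-t>t/4+0.8$. Hence $(1-m)^2\leq4e^{-4h}<e^{-t}/5$. This contradiction proves \eqref{eq:alpha}.

\medskip\noindent\emph{Step 5: The converse of \eqref{eq:stable}.} Let $t$ be stable, $\beta^2=t/R(t)$ and $\mu=\delta_t$. By \eqref{eq:G}, we have $G''\geq0$ on $[0,t)$ and $G''(t+s)=\bE\,Q_sf(X)$ for $s\geq0$. The function $Q_sf$ is even, and the even part of the density of $X$ is proportional to $\chi\cosh^2$, where
\[\chi(x):=\cosh(\alpha x)\,e^{-x^2/2t}\sech^2x.\]
By \eqref{eq:Q}, $Q_s$ is symmetric with respect to $\cosh^2x\,dx$. Hence $G''(t+s)$ is a positive multiple of $\int_0^\infty f(x)\cosh^2(x)\,Q_s\chi(x)\,dx$. For $x>0$, \eqref{eq:alpha} gives
\[(\log\chi)'(x)=\alpha\tanh(\alpha x)-\frac xt-2\tanh x\leq\Big(\max(1,\alpha^2)-\frac1t-2\Big)\tanh x\leq0.\]
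It follows that $Q_s\chi$ is also non-increasing on $[0,\infty)$. Indeed, the drift $\tanh$ is odd, so two copies of the diffusion can be run independently until their absolute values meet, and with equal absolute values afterwards. Now $f\cosh^2$ is first negative and then positive on $(0,\infty)$, and its integral is $4-6\cdot\frac23=0$. By (S2), $G''(t+s)\leq0$.

Thus $G'\leq G'(t)\leq0$ everywhere. Since $G(t)=0$, the point $t$ maximizes $\bar G$, and \eqref{eq:crit} gives $\mu_\beta=\delta_t$.

Consequently, $\RS_m\setminus\HT_m$ is the image of $[t_{\re},\infty)$ under $t\mapsto\sqrt{t/R(t)}$. This map is continuous and tends to infinity, and it is injective because $\mu_\beta$ is unique. So it is increasing, and its image is $[\beta_{\re},\infty)$.

\medskip\noindent\emph{Step 6: The bound $\beta_{\re}>1/v$.} Let $t$ be stable, and let $(a_n)_{n\geq0}$ be the coefficients of $\tanh X-m$ in the orthonormal Hermite polynomials of $W_t/\sqrt t$. With $M:=\bE\sech^2X=v-2ma_0-R$, we have $R=\sum a_n^2$, $tA=\sum na_n^2$ and $a_1^2=tM^2$. Stability gives
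\[a_0^2\geq\sum_{n\geq2}(n-1)a_n^2\geq\frac12\sum_{n\geq2}na_n^2=\frac t2(A-M^2).\]
The inequality $\tanh(my)\geq m\tanh y$ for $y>0$ is equivalent to $e^z/c_+\geq e^{-z}/c_-$. It shows that $a_0=v\,\bE w(U)\geq0$, and hence $M\leq v$. Since $\tanh(x+y)+\tanh(x-y)\leq2\tanh x$ for $x\geq0$, we also have $a_0\leq\tanh(h+mt)-m\leq mvt$. Altogether,
\[A\leq M^2+2a_0^2/t\leq v(M+2ma_0)=v(v-R)<v^2.\]
Taking $t=t_{\re}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}
We perturb around $\delta_0$. For $m^2\leq1/3$, the shape of $\mu_\beta$ is decided by the direction in which $G''$ can change sign. Higher derivatives of $G$ are used to exclude gaps in the support for the SK model in \cite{Zh2,Lop2}. For $m^2>1/3$, the transition is of the type established for pure $p$-spin models in \cite{Zh1}. Below, $m\geq0$ is fixed, all limits refer to $\beta\downarrow\beta_c$, and constants may depend on $m$.

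\begin{proof}[Proof of Theorem \ref{thm:2}]
Write $\mu=\mu_\beta$, $t_0:=\min\supp\mu$, $T:=\max\supp\mu$ and $\bar r:=r(0)=\int t\,d\mu\in(0,T]$. By Step 1 of the previous proof, $T$ stays bounded, $\mu\to\delta_0$, and $G\to G_c$ in $C^1$ on bounded intervals. Since $\bar G\geq0$ on $\supp\mu$, the support can accumulate only at zeros of $\bar G_c$.

Apply \eqref{eq:diff} to $D=\Phi-\phi$. The right side is $\frac12(1-\zeta)\phi_y^2$, and $D(T,\cdot)=0$. After differentiating in $y$, the Feynman-Kac formula and Gronwall's inequality give
\begin{equation}\label{eq:lip}
\sup_y|\partial_y^nD(t,y)|=O(r(t))\qquad\text{for each }n\geq1,
\end{equation}
uniformly in $t\leq T$. In Steps 1--4 we assume $m^2\leq1/3$. Then $\beta_c=1/v$ and $T\to0$, by \eqref{eq:cont}.

\medskip\noindent\emph{Step 1: Expansion around $\delta_0$.} Insert \eqref{eq:lip} into the differentiated equation \eqref{eq:diff} and integrate over $[t,T]$. This yields
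\begin{equation}\label{eq:D}
\partial_y^nD(t,y)=-\tfrac12r(t)\,\partial_y^n(\phi_y^2)(t,y)+O(Tr(t)).
\end{equation}
Let $k_n:=\partial_y^n\phi(0,0)$ and $s:=4m^2/v$. Then
\[k_1=0,\qquad k_2=v,\qquad k_3^2=v^3s,\qquad k_4=v^2(s-2),\qquad k_5^2=v^5s(s-8)^2,\]
and $\frac12\partial_y^n(\phi_y^2)(0,0)=b_n(k)$ for $1\leq n\leq4$.

Drive $Y$ and $Y^0$ by the same Brownian motion. Their drifts differ by at most $C|Y_t-Y_t^0|+Cr(t)+(1-\zeta(t))|K_1^0(t)|$, and $\bE|K_1^0(t)|\leq\sqrt t$. Hence $\bE|Y_t-Y_t^0|=O(\sqrt T\bar r)$ for $t\leq T$. Combining this with \eqref{eq:D} and $\bE|Y_t^0|=O(\sqrt T)$, we obtain for every polynomial $p$ in $K_1,\dots,K_4$, uniformly in $t\leq T$,
\begin{equation}\label{eq:poly}
\bE p(K(t))=\bE p(K^0(t))-r(t)\,b(k)\cdot\nabla p(k)+O(\sqrt T\bar r).
\end{equation}
Since $\beta^{-2}=v^2(1-\tau)$, the choice $p=K_2^2$ gives
\begin{equation}\label{eq:Gprime}
G'(t)=v^2\tau+\gamma'(t)-v^2-2v^3r(t)+O(\sqrt T\bar r).
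\end{equation}

We also need to locate $t_0$. As $\zeta=0$ on $[0,t_0)$, \eqref{eq:G} and \eqref{eq:nec} imply
\[K_1(0)^2=G(0)=G(t_0)-t_0G'(t_0)+\int_0^{t_0}tG''(t)\,dt\geq\int_0^{t_0}t\,\bE K_3(t)^2\,dt.\]
By \eqref{eq:D}, $K_1(0)=O(T\bar r)$. If $m>0$, then $\bE K_3^2\to k_3^2>0$ uniformly on $[0,T]$, and we conclude that
\begin{equation}\label{eq:t0}
t_0=O(T\bar r)=O(T^2).
\end{equation}
If $m=0$, then $K_1(0)=0$ by symmetry. For $0<t<t_0$ we would have $\bE K_3(t)^2>0$, because $Y_t$ is Gaussian and the positive integrable function $\Phi_{yy}(t,\cdot)$ is not constant. So $t_0=0$, and \eqref{eq:t0} holds again. In particular, $t_0<T$.

\medskip\noindent\emph{Step 2: Sign changes of $G''$.} Define
\[B:=\bE K_2^3,\qquad\rho:=\frac{\bE K_3^2}{2B},\qquad\Theta:=\bE\big[K_4^2-12\rho K_2K_3^2+6\rho^2K_2^4\big],\]
so that $G''=2B(\rho-\zeta)$. By \eqref{eq:ito}, almost everywhere $(\bE K_3^2)'=\bE[K_4^2-6\zeta K_2K_3^2]$ and $B'=3\bE[K_2K_3^2-\zeta K_2^4]$. Therefore
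\[2B\rho'=\Theta+6(\rho-\zeta)\,\bE[K_2K_3^2-\rho K_2^4].\]
With the integrating factor $\omega(t):=\exp\big(-\int_0^t3B^{-1}\bE[K_2K_3^2-\rho K_2^4]\big)$, this becomes the following identity of measures on $(0,T]$:
\begin{equation}\label{eq:key}
d\big(\omega(\rho-\zeta)\big)=\omega\Big(\frac\Theta{2B}\,dt-d\mu\Big).
\end{equation}
Uniformly on $[0,T]$, we have $\rho\to s/2$ and
\begin{equation}\label{eq:Theta}
\Theta\to v^4\big((s-2)^2-\tfrac92s^2\big)=4v^2(1-6m^2-9m^4).
\end{equation}
This limit is positive for $m^2<(\sqrt2-1)/3$ and negative for $m^2>(\sqrt2-1)/3$.

For $m^2=(\sqrt2-1)/3$, we need the next order. Give $K_n$ the weight $n/2$, and let $p$ be a monomial of total weight $d$. Expand $\bE p(K^0(t))$ in \eqref{eq:poly} by means of \eqref{eq:ito}, and note that $r(t)+t\geq\max(\bar r,t)>0$. Uniformly on $[0,T]$, we get
\[v^{-d}\,\bE p(K(t))=p_0-p_1v\,(r(t)+t)+p_2vt+o(r(t)+t),\]
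where $v^dp_0=p(k)$, $v^{d+1}p_1=b(k)\cdot\nabla p(k)$ and $v^{d+1}p_2=\frac12\sum_{i,j}k_{i+1}k_{j+1}\partial_i\partial_jp(k)$. The coefficients we need are
\[\begin{array}{c|ccc}
p&p_0&p_1&p_2\\\hline
K_3^2&s&6s&(s-2)^2\\
K_2^3&1&3&3s\\
K_4^2&(s-2)^2&2(s-2)(7s-8)&s(s-8)^2\\
K_2K_3^2&s&7s&(s-2)(3s-2)\\
K_2^4&1&4&6s
\end{array}\]
The first two rows give
\[\rho=\tfrac s2-\tfrac32sv\,(r+t)+\tfrac12\big((s-2)^2-3s^2\big)vt+o(r+t).\]
As the limit in \eqref{eq:Theta} vanishes, the other three rows then give
\[v^{-5}\Theta=(31s^2+44s-32)(r+t)+s(28+44s-2s^2)\,t+o(r+t).\]
Here $s=(6\sqrt2-4)/7\in(0.6,0.7)$, so both coefficients are positive.

In summary, for $\beta$ close to $\beta_c$, we have $\Theta>0$ on $[0,T]$ if $m^2\leq(\sqrt2-1)/3$, and $\Theta<0$ on $[0,T]$ if $(\sqrt2-1)/3<m^2\leq1/3$.

\medskip\noindent\emph{Step 3: The support for $m^2\leq1/3$.} Let $\Theta>0$, and suppose that $t_1<t_2$ are points of $\supp\mu$ with $\mu((t_1,t_2))=0$. By \eqref{eq:key}, $\omega(\rho-\zeta)$ increases strictly on $(t_1,t_2)$. So $G''$ is first negative and then positive there, where either part may be empty. Hence $G'<\max(G'(t_1),G'(t_2))\leq0$ on $(t_1,t_2)$, which contradicts $G(t_1)=G(t_2)$. Thus $\supp\mu=[t_0,T]$. On this interval $G=0$, so $\zeta=\rho$ on $[t_0,T)$. By \eqref{eq:key}, $\mu$ has the density $\Theta/(2B)$ on $(t_0,T)$. This proves (a).

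Let $\Theta<0$. By \eqref{eq:key}, $\omega(\rho-\zeta)$ decreases strictly on $[0,T]$. So $G'$ has at most two zeros there, and $G$ has at most three. By \eqref{eq:nec}, $G$ vanishes at each point of the support and also strictly between any two such points. Hence $\supp\mu=\{t_0,T\}$, which proves (b) for $m^2\leq1/3$. Moreover, $G$ has three zeros in $[t_0,T]$ and is $C^2$ on $(t_0,T)$. By Rolle's theorem, the constant value of $\zeta$ on $[t_0,T)$ equals $\rho$ at some point.

In both cases, we have found that
\begin{equation}\label{eq:zeta}
\zeta=2m^2/v+o(1)\qquad\text{uniformly on }[t_0,T).
\end{equation}

\medskip\noindent\emph{Step 4: The free energy for $m^2\leq1/3$.} The functional in \eqref{eq:parisi} is affine in $\tau$, and its minimizer is continuous in $\tau$. Hence
\begin{equation}\label{eq:env}
\frac{dF}{d\tau}=-\frac{v^2}4\int t^2\,d\mu.
\end{equation}

Let $m^2<1/3$ and $\epsilon_*:=(1-3m^2)/v>0$. By \eqref{eq:t0} and \eqref{eq:zeta}, we have $r(t)=\epsilon_*(T-t)+o(T)$ on $[0,T]$ and $\int t^2d\mu\sim\epsilon_*T^2$. Since $\gamma''(0)=-2v^3\epsilon_*$, \eqref{eq:Gprime} becomes $G'(t)=v^2\tau-2v^3\epsilon_*T+o(T)$. As $G'$ has a zero in $(t_0,T)$, we get $\tau\sim2v\epsilon_*T$. Thus $dF/d\tau\sim-\tau^2/(16\epsilon_*)$, and integration gives the first line of \eqref{eq:exp}.

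Let $m^2=1/3$, so that $v=2/3$ and $\mu=(1-\epsilon)\delta_{t_0}+\epsilon\delta_T$ for some $\epsilon\in(0,1)$. From $\bar r=t_0+\epsilon(T-t_0)$ and \eqref{eq:t0}, we get $\bar r\sim\epsilon T$, $t_0=O(\epsilon T^2)$ and $\int t^2d\mu\sim\epsilon T^2$. We have $\gamma''(0)=0$, and \eqref{eq:ito} gives $\gamma'''(0)=k_4^2-12k_2k_3^2+6k_2^4=-8v^2$. On $[t_0,T]$, \eqref{eq:Gprime} therefore reads
\[v^{-2}G'(t)=\tau-4t^2-\tfrac43\epsilon(T-t)+o(T^2+\epsilon T).\]
By \eqref{eq:nec}, $\int_{t_0}^TG'(t)\,dt=\int_{t_0}^TtG'(t)\,dt=0$. These two conditions yield
\[\tau=\tfrac43T^2+\tfrac23\epsilon T+o(T^2+\epsilon T),\qquad\tau=2T^2+\tfrac49\epsilon T+o(T^2+\epsilon T).\]
Hence $\epsilon\sim3T$ and $\tau\sim\frac{10}3T^2$. By \eqref{eq:env}, $dF/d\tau\sim-\frac13(3\tau/10)^{3/2}$, and integration gives the second line of \eqref{eq:exp}.

\medskip\noindent\emph{Step 5: Two-point trial measures.} Let $m$ be arbitrary and $\nu_{\epsilon,t}:=(1-\epsilon)\delta_0+\epsilon\delta_t$. By the Cole-Hopf transformation, as $\epsilon\downarrow0$ and locally uniformly in $t$,
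\begin{equation}\label{eq:CH}
\Phi_{\nu_{\epsilon,t}}(0,0)=\frac1{1-\epsilon}\log\bE e^{(1-\epsilon)\phi(t,W_t)}=-\epsilon\psi(t)+\frac{\epsilon^2}2\Delta(t)+O(\epsilon^3).
\end{equation}
On the other hand, apply \eqref{eq:control} with $L=t$ and $u=K_1^0$, and put $J:=\int_0^tK_1^0$. As $K_1^0$ is a martingale, $\bE[K_1^0(t)J]=2\psi(t)$. So the left side of \eqref{eq:CH} is at least
\[\bE\phi(t,Y_t^0-\epsilon J)-(1-\epsilon)\psi(t)=-\epsilon\psi(t)+\frac{\epsilon^2}2\bE[K_2^0(t)J^2]+O(\epsilon^3).\]
This proves $\Delta(t)\geq\bE[K_2^0(t)J^2]>0$ for $t>0$. From \eqref{eq:CH} we also obtain
\begin{equation}\label{eq:trial}
\cP_\beta(\nu_{\epsilon,t})=\epsilon\Big(\frac{t^2}{4\beta_c^2}-\psi(t)\Big)-\epsilon\tau\frac{t^2}{4\beta_c^2}+\frac{\epsilon^2}2\Delta(t)+O(\epsilon^3).
\end{equation}

\medskip\noindent\emph{Step 6: The case $m^2>1/3$.} By \eqref{eq:disc}, there are $c>0$ and fixed disjoint intervals around $0$ and $t_c$ in $[0,\infty)$ such that, for $\beta$ close to $\beta_c$, they cover $\supp\mu$ and $G'\leq-c$ on both. By \eqref{eq:nec}, each interval contains at most one point of the support. By Theorem \ref{thm:1}(b), $\mu$ is not a Dirac measure. Hence
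\[\mu=(1-\epsilon)\delta_{t_0}+\epsilon\delta_T,\qquad0<\epsilon\to0,\qquad t_0\to0,\qquad T\to t_c,\]
which completes the proof of (b).

By \eqref{eq:lip}, we have $ct_0\leq G(0)=K_1(0)^2=O((t_0+\epsilon)^2)$, so $t_0=O(\epsilon^2)$. Along the segment from $\mu$ to $\nu_{\epsilon,T}$, the distribution function changes only on $[0,t_0)$. There, the functions $G$ in \eqref{eq:var} tend uniformly to $G_c(0)=0$. Thus $F(\beta)=\cP_\beta(\nu_{\epsilon,T})+o(\epsilon^2)$. The first term in \eqref{eq:trial} is non-negative, and $t_c^2/(4\beta_c^2)=\psi(t_c)$. Therefore
\[F(\beta)\geq-\epsilon\tau\big(\psi(t_c)+o(1)\big)+\frac{\epsilon^2}2\big(\Delta(t_c)+o(1)\big)\geq-(1+o(1))\frac{\psi(t_c)^2}{2\Delta(t_c)}\,\tau^2.\]
The matching upper bound follows from \eqref{eq:parisi} and \eqref{eq:trial}, with $t=t_c$ and the weight $\tau\psi(t_c)/\Delta(t_c)$ in place of $\epsilon$. This proves the last line of \eqref{eq:exp}.
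\end{proof}

\end{document}
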